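# Near-Optimal Online Scheduling of Power Demands: An Approximation Scheme for Poisson Arrivals, and Its Limits under Varying Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid operator that controls consumer appliances must choose when to start each power demand before it knows which demands come next. We ask whether a nearly optimal policy can be computed. Demands of finitely many types arrive as Poisson processes. The power, duration and deadline of a demand are revealed on arrival, and service cannot be interrupted. The objective is the long-run average of a nondecreasing convex function $C$ of total consumption, with $C(0)=0$ and $C(2x)\le KC(x)$. For all fixed $K$ and $\varepsilon>0$, we compute in polynomial time a randomized online policy whose cost is at most $1+\varepsilon$ times that of the best online policy. The rates, powers, durations and deadlines are arbitrary and are given in binary.

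We also consider a finite slotted horizon in which the arrivals and a nondecreasing Lipschitz cost depend on an observed Markov environment, such as renewable supply. With times and powers in unary, the best online policy can be approximated in quasi-polynomial time. The error is additive: $\varepsilon$ times the expected energy times the largest marginal cost. Under the Exponential Time Hypothesis, this guarantee is impossible in polynomial time for some fixed $\varepsilon$, even when nothing is random.

## I. Introduction

Many electric loads can wait. Since the marginal cost of generation rises with consumption, an operator saves money by keeping such loads apart. The decisions are difficult because an appliance that has started commits the grid for its whole duration, while one that is held back may later be forced to start at a bad moment.

Koutsopoulos and Tassiulas [1] formulated this as a stochastic control problem with Poisson arrivals, deadlines and a convex cost. For identical powers and exponential durations and deadlines, they described the system by two counters and studied threshold policies. They asked for the treatment of several classes of demands.

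With general demands, the state contains the remaining time of every running task and the parameters of every waiting task. Direct dynamic programming is then out of reach. The lower bound of [1], the cost of the mean load, is also an inadequate benchmark, since no policy need come near it when deadlines are short. In this paper we compete with the optimal online policy itself.

### A. State-of-the-art

For adversarial arrivals and cost $x^\alpha$, Liu, Liu and Wong [2] gave a competitive ratio polylogarithmic in the spread of durations. Chau, Feng and Thang [3] gave one that depends only on $\alpha$. Off-line, the rounding method of Makarychev and Sviridenko [4] yields a constant factor on a polynomial horizon. Im, Li, Moseley and Torng [5] gave quasi-polynomial schemes for related off-line problems with speed augmentation. Bredereck, Fluschnik and Heeger [6] studied the exact complexity of serving non-preemptive tasks from a forecast supply.

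For random arrivals, Nakahira, Ferragut and Wierman [7] found the minimum-variance distributed policy for tasks with adjustable rates, and noted that the optimal centralized policy is unknown. Yu, Xu and Tong [8] proved that an index policy for preemptive deadline scheduling becomes optimal in a large-system limit.

Approximating an optimal online policy can be PSPACE-hard, as it is for bipartite matching [9]. Approximation schemes are known for certain laminar selection problems [10] and matching queues [11]. These two works are the closest in spirit to ours, since they also treat some constraints exactly and others in expectation. We know of no earlier approximation scheme for the optimal online policy in demand scheduling.

We use several known ideas: linear grouping [12], shifting [13], probabilistic counters [14], control on separated time scales [15], and repeatedly merged quantile summaries [16]. Reductions of size $2^{O(\sqrt m)}$ were used for quasi-polynomial lower bounds in [17].

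### B. Our contribution

- Our main result, Theorem 2, is a *polynomial-time approximation scheme for the optimal online policy*. It covers Poisson arrivals of non-preemptive tasks whose parameters are revealed on arrival, and every convex cost with the doubling property above. It needs no limiting regime and no bound on the spread of the parameters.
- For Markov-modulated arrivals and Lipschitz costs on a finite horizon, Theorem 3 gives an *additive quasi-polynomial scheme*, with times and powers in unary. Preemptive and non-preemptive tasks may be mixed.
- Theorem 1 shows that, under the Exponential Time Hypothesis, the second scheme *cannot be made polynomial*, even off-line.

To prove the main result, we divide the time scales into bands of logarithmic width. Each band can be described by logarithmically many bits, so it has polynomially many states. The product of these state spaces is still exponential. We avoid it by showing that a slow band needs to tell the faster ones only a background load and a short list of prices.

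Section II gives the models. Section III treats the off-line problem and Section IV the online problem. Section V discusses what remains open.

## II. The Model

A task has a power $p$, a duration $s$ and a window $[a,d]$. It becomes known, with these parameters, at time $a$. Its *energy* is $ps$. An *inelastic* task runs on a single interval $[t,t+s)$ inside its window. An *elastic* task may be interrupted, and must be active for total time $s$ inside its window. Every task must be served.

The *load* $P(t)$ is the total power of the tasks active at time $t$. A *policy* may use the whole past and private randomness, but not the future.

### A. Stationary Model and Cost

There are $n$ types of inelastic tasks, arriving as independent Poisson processes. Type $i$ has rate $\lambda_i$, power $p_i$, duration $s_i$ and window length $w_i\ge s_i$. These are positive rationals in binary. For a process $X$, write
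$$\langle X\rangle=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tX(u)\,du .$$
The cost of a policy is $\langle C(P)\rangle$, and $J^*$ is its infimum over all policies.

The function $C$ is convex, nondecreasing and not identically zero, and it satisfies
$$C(0)=0,\qquad C(2x)\le KC(x)\quad(x\ge0). \tag{1}$$
We assume that $C$ and its right derivative $C'$ can be evaluated in polynomial time. After subtracting $C(0)$, condition (1) holds for polynomials with nonnegative coefficients. It also holds for the piecewise linear costs of [1] with positive slopes.

### B. Time-Varying Model

There are $T$ slots. The environment $\omega_t$ is a given exogenous Markov chain on a finite set $\Omega$, observed at the start of slot $t$. There are $n$ potential tasks, elastic or inelastic, with integer parameters and powers at most $\Delta$. Task $j$ appears at time $a_j$ with a given probability depending on $\omega_{a_j}$. The appearances are independent given the environment.

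Slot $t$ costs $C_{t,\omega_t}(P(t))$, where each $C_{t,\omega}$ is nondecreasing and $L$-Lipschitz. The objective is the expected total cost. We write $\mathcal E$ for the expected total energy of the tasks. An example is $C_t(x)=(x-b_t)^+$, the energy imported when the local supply is $b_t$.

## III. The Off-line Demand Scheduling Problem

We first show that a varying supply is an obstacle even when the whole future is known.

Consider distinguishing satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses. Under the Exponential Time Hypothesis (ETH), there is $\gamma_0>0$ for which this cannot be done in time $2^{O(m^c)}$ for any $c<1$. This follows from sparsification [18] and the quasi-linear PCP theorem [19]. Gap-ETH [20] asserts that, for some $\gamma_0>0$, it cannot be done in time $2^{o(m)}$.

**Theorem 1.** *Consider deterministic instances of the time-varying model with inelastic tasks and $C_t(x)=(x-b_t)^+$. Let $N$ bound $n$, $T$, the powers and the supplies. Under ETH there is $\varepsilon_0>0$ such that no algorithm distinguishes optimal cost $0$ from optimal cost above $\varepsilon_0\mathcal E$ in time $N^{O((\log N)^\beta)}$, for any $\beta<1$. Under Gap-ETH the same holds for time $N^{o(\log N)}$.*

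*Proof.* Take a formula with $m$ clauses of three literals each. By repeating clauses, assume that $3m=q^2$ for an integer $q$. For large $m$ this at most halves $\gamma_0$. Put $D=2^{14q}$.

*Building blocks.* The supply vanishes outside disjoint intervals called *teeth*. The gaps between teeth are longer than every task, so a task meets at most one tooth.

- A *port* of shape $(p,s)$ is a run of $D/(ps)$ teeth of supply $p$ and length $s$.
- A *cable* of shape $(p,s)$ is a set of $D/(ps)$ tasks of power $p$ and duration $s$. It has a left and a right port of its own shape. Its window extends from the first tooth of the left port to the last tooth of the right port.
- A *filler* of size $c$ is a set of $cD$ tasks of power $1$ and duration $1$ with a common window.

*Layout.* Divide time into zones $0,\dots,5$. Every occurrence of a literal gets five cables. Its cable of *stage* $i$ has its left port in zone $i-1$ and its right port in zone $i$.

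In each of the zones $1,\dots,4$, the two ports of an occurrence are adjacent, and a filler of size $1$ has a window spanning just these two. In zone $5$, the three ports of a clause are adjacent and are spanned by a filler of size $1$.

In zone $0$, a variable with $c$ occurrences gets the following, in order: the ports of its positive occurrences, a positive *pad*, a negative pad, and the ports of its negative occurrences. A pad is one tooth of supply $1$ and length $cD$. A *switch* task of power $1$ and duration $cD$ has a window spanning the two pads. Each literal has a filler that spans its pad and its ports, of size equal to its number of occurrences.

The total energy is $\mathcal E=34mD$.

*Shapes.* We choose the shapes, and the orders of the occurrences in zones $1,\dots,4$, so that:

$(*)$ Every tooth in the window of a cable, apart from those of its own ports, has at most half the cable's power or at most half its duration.

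A cable of stage $i$ gets shape $(2^{1+2qi+u},\,2^{2q(5-i)+v})$ with $0\le u,v<2q$. This gives $(*)$ for pads and for ports of other stages.

Within a stage, number the left ports from right to left and the right ports from left to right. Write the numbers as two-digit words $(x,y)$ in base $q$. We need the following: if a cable has $(u,v)$ coordinatewise at most that of another cable, then both its numbers are smaller. Its window then contains neither port of the other cable. Two kinds of stage have this property.

- A *transposition stage* joins left number $(x,y)$ to right number $(y,x)$, with $(u,v)=(x,y)$.
- A *row stage* joins $(x,y)$ to $(x,\phi_x(y))$ for arbitrary permutations $\phi_x$, with $(u,v)=(x+y,\,x-y+q)$. Here the coordinatewise inequality between distinct cables forces a strict inequality in $x$.

Every permutation of a $q\times q$ array is a permutation within rows, followed by one within columns, followed by one within rows. To see this, split the $q$-regular bipartite multigraph of source and target rows into perfect matchings, one for each column.

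Between stages, the numbering is reversed by $(x,y)\mapsto(q-1-x,q-1-y)$. This map commutes with transposition and conjugates row permutations into row permutations. Hence the five stages row, transposition, row, transposition, row can join the order of zone $0$ to the order of zone $5$.

*Satisfiable formulas.* Put each switch on the pad of its false literal. Put the filler of a true literal on its pad, and the filler of a false literal on its ports. In each clause choose one true occurrence, and put its five cables on their left ports. Put all other cables on their right ports. Every remaining filler has a free port, so the cost is $0$.

*Other formulas.* Given a schedule, declare a literal false if its switch meets its pad. Choose arbitrarily if the switch meets neither pad. This assignment violates $r\ge\gamma_0m/2$ clauses.

Let $X$ consist of all switches, the fillers of false literals, and the 15 cables and 13 other fillers of each violated clause. Let $Y$ consist of the pads and zone-$0$ ports of false literals, and the 27 other ports of each violated clause. The energy of $X$ exceeds the total supply of $Y$ by $rD$.

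A task of $X$ that meets a tooth of $Y$ meets no other supply. Any other task of $X$ would import at least half its energy even if it ran alone. For cables this follows from $(*)$, and such a switch or filler meets no tooth at all. Since $(x-b)^+$ is superadditive in $x$, the cost is at least $rD/2\ge\gamma_0\mathcal E/136$.

Finally, $N=2^{O(\sqrt m)}$. The two running times in the statement become $2^{O(m^{(1+\beta)/2})}$ and $2^{o(m)}$. ∎

## IV. The Online Dynamic Demand Scheduling Problem

**Theorem 2.** *Fix $K$ and $\varepsilon>0$. Given an instance of the stationary model whose cost satisfies (1), one can compute, in time polynomial in the input length, a randomized online policy of cost at most $(1+\varepsilon)J^*$.*

The output is a collection of look-up tables, which the controller executes through the simulations described in the proof. The proof occupies Subsections A–E.

It suffices to obtain the ratio $1+O(\gamma)$ for every small fixed $\gamma$. A *constant* may depend on $K$ and $\gamma$, and $O_*(\cdot)$ hides such constants. Plain $O(\cdot)$ hides absolute constants only.

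### A. Reduction to a Bounded Gain

For a function $g$, define the *gain* of a policy as $\liminf_{t\to\infty}t^{-1}\mathbb E\int_0^tg(P(u))\,du$.

**Proposition 1.** *Fix positive integers $p_0$, $U$ and $M\ge8$, and let $\eta=1/M$. Let $g$ be nondecreasing and 1-Lipschitz, with $g(0)=0$, and constant on $[U,\infty)$. Suppose that all powers are at most $p_0$ and that $\sum_i\lambda_ip_is_i\le1$. Then a policy with gain within $O(\eta)$ of the best can be computed in polynomial time.*

**Lemma 1.** *Proposition 1 implies Theorem 2.*

*Proof.* Rescale so that $\sum_i\lambda_ip_is_i=1$ and $C(1)=1$. Jensen's inequality gives $J^*\ge1$, as in [1]. Let $\alpha=\log_2K\ge1$, $\psi(r)=r+Kr^\alpha$ and $A=\psi(1+K/\gamma)$. Convexity and (1) give
$$C(ry)\le\psi(r)C(y),\qquad C(x+y)\le(1+\gamma)C(x)+AC(y). \tag{2}$$
For the second inequality, use convexity on $[x,2x]$ if $y\le\gamma x/K$, and the first inequality otherwise.

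*Step 1: large powers.* Call a task large if its power exceeds a constant $p_0$. Start large tasks on arrival. Schedule the others by a policy that ignores the large ones, and let $F$ be their load. Put $S=\sum_{\rm large}\lambda_is_iC(p_i)$.

The number $N$ of running large tasks is independent of $F$. It is Poisson with mean at most $\sum_{\rm large}\lambda_is_i\le1/p_0$. We use Mecke's formula [21]: seen from one of its points, the rest of a Poisson process has the original law. Singling out a running task of greatest power gives
$$\mathbb EC(P)\le\mathbb EC(F)+\sum_{\rm large}\lambda_is_i\,\mathbb EC(p_i+p_iN+F).$$
By (1) and (2), the last integrand is at most $(1+\gamma)C(p_i)+AK\big(\psi(N)C(p_i)+C(F)\big)$. For a large enough $p_0$, it follows that
$$\langle C(P)\rangle\le(1+2\gamma)\big(\langle C(F)\rangle+S\big).$$
Superadditivity gives $J^*\ge J'+S$, where $J'$ is the optimum without the large types. We may therefore discard those types and aim for cost $(1+O(\gamma))J'+O(\gamma)$.

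Let $Z$ be the load when every remaining task starts as late as possible. It is compound Poisson with mean at most $1$ and jumps at most $p_0$. Each of its moments is thus bounded by a constant, and so is $J'$.

*Step 2: removing peaks.* Fix $H\ge1$ and simulate any policy, with load $f$. Consider its starts in order, breaking ties arbitrarily. When it starts a task at time $t$, *keep* that start if the previously kept tasks still running at $t+(1-\gamma)s$ have total power below $H$. Otherwise postpone the task to its last permitted moment. Let $h$ and $z\le Z$ be the loads of the kept and postponed tasks.

Let $h_0$ be the load formed by the final $\gamma$-fractions of the kept intervals. Among the tasks contributing to $h_0(u)$, apply the keeping rule to the one started last. This shows that $h_0\le H+p_0$.

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, which is bounded on $L^r(\mathbb R)$ for every $r>1$ [22]. Summing over the kept tasks started before any fixed time gives $\int h\varphi\le\gamma^{-1}\int h_0\,\mathcal M\varphi$ for all $\varphi\ge0$. By duality, $\|h\|_{\alpha+1}=O_*(\|h_0\|_{\alpha+1})$. Hence $\langle(h+z)^{\alpha+1}\rangle$ has a bound that depends on $H$ but not on the policy.

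Let $C_U$ equal $C$ on $[0,U]$ and continue with slope $C'(U)$. For $U\ge1$ we have $0\le C(x)-C_U(x)\le(K+1)x^{\alpha+1}/U$. So there is an integer $U=U(H)\ge H$ with
$$\langle(C-C_U)(h)\rangle\le\langle(C-C_U)(h+z)\rangle\le\gamma. \tag{3}$$
Also, $h\ge H$ on a $(1-\gamma)$-fraction of the original interval of each postponed task. Therefore
$$\langle C_U(h)+(1-\gamma)C'(H)z\rangle\le\langle C_U(f)\rangle. \tag{4}$$

*Step 3: choosing $H$.* The function $g(x)=x-C_U(x)/C'(U)$ satisfies the hypotheses of Proposition 1. The mean load is the same for all policies, so maximizing the gain minimizes $\langle C_U(f)\rangle$. Since $C'(U)\le\psi(2U)$, taking $\eta\le\gamma/\psi(2U)$ gives a policy with $\langle C_U(f)\rangle\le J'+O(\gamma)$. Apply Step 2 to it. The result has the required cost in either of two cases.

- Suppose that $C'(U)\le(1+\gamma)C'(H)$. Then combine $C_U(h+z)\le C_U(h)+C'(U)z$ with (3) and (4).
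- Suppose that $C'(H)$ exceeds a sufficiently large constant. By (4), $\langle z\rangle=O_*(1/C'(H))$. By $z\le Z$ and Cauchy–Schwarz, $\langle C(z)\rangle=O_*(\langle z\rangle^{1/2})$. These constants do not depend on $H$, so we can ensure $A\langle C(z)\rangle\le\gamma$. Now use (2), (3) and (4).

Put $H_0=1$ and $H_{i+1}=U(H_i)$. Since $C'(1)\ge1$, one of the two cases occurs within a constant number of steps. ∎

We now prove Proposition 1. Let $\mathcal S_0$ be the given system. We construct systems $\mathcal S_1,\mathcal S_2,\mathcal S_3$ in which serving a task is optional. This is harmless, because $g$ is nondecreasing and an unused real task can start at its last permitted moment.

One system *follows* another if every policy for the second can be turned into a policy for the first with gain smaller by at most $O(\eta)$. We show that consecutive systems follow each other. In the direction needed to run the final policy, each conversion is an explicit online simulation. Finite initial periods do not affect the gain and are ignored.

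### B. Rounding and Separation of Time Scales

The *level* of $x>0$ is the integer $k$ with $M2^k\le x<2M2^k$. Put $x'=(\lfloor x/2^k\rfloor-1)2^k$. The map $x\mapsto x'$ is nondecreasing, and $x-2^{k+1}<x'\le x-2^k$.

Consider a task whose duration $s$ has level $k$ and whose window length $w$ has level $\ell\ge k$. We call $k$ the level of the task. In $\mathcal S_1$, the task is revealed at the first multiple $r$ of $2^\ell$ from its arrival on. It has window $[r,r+w']$ and duration $s'=\mu2^k$, and it may start only at multiples of $2^k$.

Put $\delta=\eta^2$. A power above $\delta$ is *coarse* and is rounded down to a multiple of $\eta^3$. Other powers are *fine* and are left unchanged. A *family* consists either of the coarse tasks with given $\mu$ and power, or of the fine tasks with given $\mu$. Its *nominal power* is the common power in the first case and $\delta$ in the second. There are $O_*(1)$ families.

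Let $\Gamma=\lceil c\log_2(2n)\rceil$ for a sufficiently large constant $c$. Cut the integers into blocks of $2\Gamma$ levels and delete every $M$th block. For one of the $M$ offsets, the types with $k$ or $\ell$ deleted have mean load at most $2\eta$. Use that offset, and omit those types from $\mathcal S_1$.

A *band* is a maximal run of surviving levels that contains $k$ or $\ell$ for some remaining type. Number the bands $1,\dots,B$ in increasing order, so that $B\le2n$. If band $b$ has lowest level $k_-$ and highest level $k_+$, divide time into its *slots* and *frames*, of lengths
$$\tau_b=2^{k_--\Gamma},\qquad F_b=2^{k_++\Gamma}.$$
A frame has $2^{O_*(\Gamma)}$ slots, and $F_{b-1}$ divides $\tau_b$.

**Lemma 2.** *$\mathcal S_0$ and $\mathcal S_1$ follow each other.*

*Proof.* To follow $\mathcal S_1$, start a real task when its rounded version starts, or at its last permitted moment if that comes first. The rounded window lies inside the real one and $s'\le s$. So the real interval contains the rounded interval.

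For the converse, let $\theta=1-3\eta$. Speeding up the clock turns a policy for $\mathcal S_0$ into a policy with the same gain for the parameters $(\lambda_i/\theta,p_i,\theta s_i,\theta w_i)$. The controller of $\mathcal S_1$ simulates that policy.

For each task revealed at $r$, it draws a simulated arrival time uniformly from $[r,r+2^\ell)$. This produces Poisson arrivals of rate $\lambda_i$. It adds fictitious arrivals to make up the missing rates and the omitted types. Their mean load is at most $5\eta$.

The simulated window lies inside the rounded one, because $2^\ell+\theta w\le w'$. Start the rounded task at the first multiple of $2^k$ from the simulated start on, or at its last permitted moment if that comes first. Since $s'\ge\theta s$, it misses a length of at most $2^k\le\eta s$ of the simulated interval. Rounding the powers loses at most another $\eta$. ∎

### C. Compressing the Arrivals

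A *class* is specified by a family, a window level $\ell$ and a rounded window length. There are at most $n$ classes. A *cohort* is the set of tasks of one class revealed at one time, and it belongs to the band that contains $\ell$. Different cohorts are independent. For each class put
$$\bar e=\mathbb E[\text{energy of a cohort}]+2^\ell/n,\qquad\text{so that}\qquad\sum_{\rm classes}\bar e/2^\ell\le2. \tag{5}$$
For a cohort $X$, let $X(k)$ be the energy of its tasks of level at most $k$.

**Lemma 3.** *Consider two systems with these classes, independent cohorts and mean load $O(1)$. Suppose that each cohort $X$ of the first can be coupled with the corresponding cohort $Y$ of the second so that*
$$\mathbb E\max_k\,(Y(k)-X(k))^+=O(\eta)\,\bar e .$$
*Then the first system follows the second.*

*Proof.* On seeing $X$, sample $Y$ from the coupling and give it to the simulated policy.

Suppose that the family is coarse. Take the tasks of $Y$ in increasing order of level. Fill each with unused tasks of $X$ of no higher level, longest first, placed end to end. The durations divide one another. So either the task is filled exactly, or all eligible tasks of $X$ are used up.

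If the last incompletely filled task has level $k$, the total unfilled energy is at most $Y(k)-X(k)$. Whenever a task of $Y$ is started, run the tasks placed in it. By (5), the loss is $O(\eta)$.

For a fine family, do the same filling fractionally, by energy. Each task of $X$ then independently picks a task of $Y$, with probability equal to the fraction of its energy placed there. It splits that task's interval into pieces of its own duration and picks one piece uniformly. These choices are hidden from the simulated policy.

Condition on the cohorts and the simulated schedule. The mean of the resulting load falls short of the simulated load only by the unfilled energy. Its variance is at most $\delta$ times its mean. The additional loss is therefore $O(\sqrt\delta)=O(\eta)$. ∎

Call a task *light* if its energy is at most $\eta^4\bar e$, and *heavy* otherwise. A task whose level lies in a lower band than its cohort has energy at most $2Mp_02^{\ell-2\Gamma}$. It is light by the choice of $c$. System $\mathcal S_2$ changes each cohort in two ways.

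*Light tasks.* Let $\Lambda(k)$ be the expected energy of the light tasks of level at most $k$. Replace all light tasks by deterministic *lots*, indexed by $i=1,\dots,\lfloor\Lambda(\infty)/(\eta\bar e)\rfloor$.

Lot $i$ consists of identical tasks of the family, at the least level $k$ with $\Lambda(k)\ge i\eta\bar e$. In a fine family their power is $\min\{\delta,\eta^4\bar e/(\mu2^k)\}$. The lot contains as many tasks as fit in energy $\eta\bar e$. These tasks are light, so there are at least $M^3$ of them.

A lot is *local* if its level is in the band of its cohort, and *remote* otherwise. Tasks of remote lots have the nominal power.

*Heavy tasks.* The *index* of a heavy task is the $j\ge0$ for which its energy lies in $[e_j,e_{j+1})$, where $e_j=\eta^4\bar e(1+\eta)^j$. Since $\bar e\ge2^\ell/n$, we have $j=O_*(\Gamma)$. Coarse heavy tasks are unchanged, and their class and index determine their level.

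For fine heavy tasks of a given class and index, let $\kappa$ be the quantile function of the level. Give each task a uniform rank $u\in(0,1]$, coupled so that its level is $\kappa(u)$. Replace it by a task of energy $e_j$ and level $\kappa(\eta\lceil u/\eta\rceil)$. Its power does not increase.

Each cohort now has at most $M$ lots, and at most $M$ kinds of heavy task for each index. The numbers of heavy tasks of the various kinds are independent Poisson variables.

**Lemma 4.** *$\mathcal S_1$ and $\mathcal S_2$ follow each other.*

*Proof.* The maximum in Lemma 3 is subadditive over parts of a cohort, so we treat the parts separately.

The cumulative energy of the lots differs from $\Lambda(k)$ by at most $\eta\bar e+M\eta^4\bar e$. The cumulative energy of the original light tasks has independent increments in $k$ and total variance at most $\eta^4\bar e^2$. By Doob's inequality, its expected maximal deviation from $\Lambda$ is at most $2\eta^2\bar e$. This handles light tasks in both directions.

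An original heavy task has no higher level and no less energy than its replacement. This handles one direction for heavy tasks. For the other, couple a replacement of rank $u$ with an original of rank $u+\eta$ modulo $1$. Unless $u>1-\eta$, the replacement has no higher level. The two energies are within a factor $1+\eta$. So the expected shortfall is an $O(\eta)$ fraction of the heavy energy. ∎

### D. A System with Few States per Band

System $\mathcal S_3$ is $\mathcal S_2$ with five further rules.

1. *Coins.* When a fine task of power $p$ starts, its power becomes $\delta$ with probability $p/\delta$, and $0$ otherwise.
2. *Saturation.* For each level and end time, the *entry* is the total power of the running tasks with that level and end time. A task may not start if its entry is already at least $U$.
3. *Frames.* A task must end within the current frame of the band containing its level. A cohort is discarded when the current frame of its own band ends.
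4. *Counters.* A lot of energy $e$ no longer has a fixed number of tasks. It has a counter, initially $M^2$, and a *quantum* $q=\eta^2e$. It supplies tasks within its window while the counter is positive. The controller may lower counters voluntarily. They also fall at random, as follows.
   - Taking a task of energy $y$ from a local lot lowers its counter by one with probability $y/q$. The energy is measured before the coin.
   - A remote lot of band $b$ may supply tasks of its family and nominal power, at its own level or at any higher level in bands $1,\dots,b-1$. At the end of each slot of band $b$, at most one remote lot of that band has its counter lowered by one. Lot $i$ is chosen with probability $y_i/q_i$, where $y_i$ is the energy it supplied in the slot.
5. *Admission.* A heavy task of index $j$ has *weight* $j+1$. If the waiting and newly revealed heavy tasks of a band have total weight above $\Theta$, the new ones are seen but cannot be used.

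The probabilities in rule 4 are legitimate. A local lot has at least $M^3$ tasks, so $y\le q$. By rule 2 the total load is $O_*(n\Gamma)$, and by rule 3 the tasks from remote lots end within the slot. Thus $\sum_iy_i=O_*(n\Gamma\tau_b)$, whereas $q_i\ge\eta^32^\Gamma\tau_b/(2n)$. For large $c$ we get $\sum_iy_i/q_i\le1$.

We next choose $\Theta$. A band has $O_*(\Gamma)$ cohorts with open windows at any time. Since $(1+\eta)^j\ge\eta(j+1)$, the expected weight of a cohort is at most $M^5$. Let $\Theta=O_*(\Gamma)$ be the largest possible weight of one task plus $M$ times the resulting bound on the expected weight of all open cohorts.

The *state* of a band consists of the slot number within the frame, the entries of its levels, the counters of its open cohorts, and their waiting heavy tasks.

**Lemma 5.** *$\mathcal S_2$ and $\mathcal S_3$ follow each other. Each band of $\mathcal S_3$ has $(2n)^{O_*(1)}$ states.*

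*Proof.* Under any policy, the change that the coins make to the load at a fixed time is a sum of martingale differences. Its second moment is at most $\delta$ times the expected load. So the coins alter the gain by $O(\eta)$.

For one lot, let $Y$ be the total energy supplied and $I\le M^2$ the number of random decrements. The difference $Y-qI$ is also a sum of martingale differences. Hence $\mathbb EY=q\,\mathbb EI\le e$, and
$$\mathbb E|Y-qI|\le(q\,\mathbb EY)^{1/2}\le\eta e. \tag{6}$$

To follow $\mathcal S_3$, simulate it and execute each of its starts in $\mathcal S_2$. Assemble a longer task from a remote lot by placing the lot's tasks end to end. A lot falls short by $(Y-e)^+\le|Y-qI|$, so (5) and (6) bound the loss.

To follow $\mathcal S_2$, attempt each of its starts in $\mathcal S_3$ and skip the forbidden ones. The losses are as follows.

- Rule 2 loses nothing, since the load is at least $U$ throughout the skipped interval.
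- Rule 3 matters only within distance $2M2^{k_+}$ of a frame boundary. Over all bands, this is a fraction at most $8nM2^{-\Gamma}$ of the time. Since $g\le U$, the loss is at most $\eta$ for large $c$.
- If a counter reaches zero, the energy lost is at most $e-Y=qI-Y$. So (6) applies.
- By Mecke's formula and Markov's inequality, each heavy task is refused under rule 5 with probability at most $\eta$.

It remains to count states. There are $2^{O_*(\Gamma)}$ slot numbers. There are $O_*(\Gamma)$ entries and counters, each with $O_*(1)$ values. To count the multisets of heavy tasks of weight at most $\Theta$, evaluate their generating function at $1/2$. This gives the bound
$$2^\Theta\prod_{\text{open cohorts}}\ \prod_{j\ge0}\big(1-2^{-j-1}\big)^{-M}=2^{O_*(\Gamma)}.$$
∎

### E. A Near-Optimal Policy: Passing Prices between Bands

A *price list* $\pi$ assigns to each family and level a price in $\{0,\eta,\dots,1-\eta,\infty\}$. For each family, the price starts at $\infty$ at low levels, is nonincreasing in the level, and drops only at levels of the input types. A list is determined by $M$ thresholds per family. So there are $(n+1)^{O_*(1)}$ lists.

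Let $x\in[0,U]$ be a multiple of $\eta^3$. In *problem $(b,x,\pi)$*, bands $1,\dots,b$ of $\mathcal S_3$ run for one frame of band $b$, starting empty, on top of a constant load $x$. The controller may also buy tasks of nominal power at any level in these bands, subject to rules 2 and 3. It pays the listed price per unit of energy.

The *value* of a policy is the expected integral of $g$ minus the expected payments, divided by $F_b$. Let $W_b^{\rm toll}(x,\pi)$ be the best value when a toll $\eta$ is also charged per unit of energy taken from remote lots. Put $W_0^{\rm toll}(x,\pi)=W_0(x,\pi)=g(x)$.

**Lemma 6.** *For all $b,x,\pi$, one can compute in polynomial total time a number $W_b(x,\pi)\ge W_b^{\rm toll}(x,\pi)$ and a policy whose value without tolls is at least $W_b(x,\pi)$.*

*Proof.* We use induction on $b$. For fixed $(b,x,\pi)$, work backward through the slots of the frame. We define a value $V(\sigma)$ for each state $\sigma$ of band $b$ at the start of a slot, after the new cohorts are revealed.

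*The recursion.* For a state at the end of a slot, let $Q(\sigma)$ be the expected value of $V$ at the start of the next slot, maximized over voluntary lowerings of counters. In the last slot, put $Q=0$. For a remote lot $i$ with a positive counter, put
$$v_i=\frac{Q(\sigma)-Q(\sigma-i)}{q_i}\ge0,$$
where $\sigma-i$ is $\sigma$ with that counter lowered by one.

Form a list $\pi_\sigma$ as follows. For each family and level $k$, take the minimum of the price in $\pi$ and of $\eta\lceil v_i/\eta\rceil$ over these lots $i$ of that family with level at most $k$. Replace any result of at least $1$ by $\infty$. Let $x_\sigma$ be $x$ plus the load of the entries in $\sigma$, capped at $U$. Define
$$R(\sigma)=Q(\sigma)+\tau_bW_{b-1}(x_\sigma,\pi_\sigma),$$
$$V(\sigma)=\max\Big\{R(\sigma),\ \max_{\text{starts}}\big(\mathbb EV(\sigma')-\text{payment}\big)\Big\}.$$
The inner maximum is over the permitted starts of one task whose level is in band $b$, and $\sigma'$ is the resulting state.

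A start that changes the state raises an entry, lowers a counter or removes a waiting task. Every start changes the state with positive probability. So the recursion is acyclic apart from self-loops, which we eliminate by conditioning on a change. By Lemma 5, it takes polynomial time.

*Linearity.* The entries of band $b$ are constant during a slot. By rule 4, if the remote lots supply energies $y_i$ in the slot, the expected value of $Q$ afterward is exactly
$$Q(\sigma)-\sum_iv_iy_i. \tag{7}$$

*The upper bound.* Take any policy in the problem with tolls, and condition on its history up to the end of band $b$'s starts in some slot. The slot consists of $\tau_b/F_{b-1}$ frames of band $b-1$. In each of them, the lower bands start empty and receive fresh arrivals.

By (7), energy from lot $i$ has effective price $v_i+\eta\ge\eta\lceil v_i/\eta\rceil$. Tasks obtained at an effective price of at least $1$ can be omitted without loss, because $g$ is 1-Lipschitz. All other tasks that the lower bands obtain from outside cost at least their price in $\pi_\sigma$.

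Thus the expected net reward in the slot plus the expected value of $Q$ is at most
$$Q(\sigma)+\tau_bW_{b-1}^{\rm toll}(x_\sigma,\pi_\sigma)\le R(\sigma).$$
For $b=1$ this is immediate, since there are no lower bands or remote lots. Backward induction shows that $V$ bounds the remaining reward of every policy that pays tolls.

*The policy.* Take the maximizing decisions in $V$ and $Q$. In each lower frame, run the policy already computed for $(b-1,x_\sigma,\pi_\sigma)$. Fill each of its purchases from a source that attains the listed price.

Without tolls, lot $i$ has effective price $v_i$, which is at most the listed price. By (7) and induction, this policy earns at least $V$. Let $W_b(x,\pi)$ be the expected initial value of $V$, divided by $F_b$. ∎

The only quantities in this recursion that need approximating are the Poisson probabilities and the values of $g$. It suffices to store these, and the table entries, to polynomially many bits. The errors per unit time only add up across the steps and bands of the induction.

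*Proof of Proposition 1 and Theorem 2.* Repeat the policy for $(B,0,\infty)$ in successive frames of band $B$. These frames are independent and identically distributed.

Under any policy, remote lots supply expected energy at most $1$ per unit time, since $\mathbb EY\le e$ for every lot. Each unit pays the toll only once, however many bands it passes through. Hence $W_B^{\rm toll}(0,\infty)$ is within $\eta$ of the best gain in $\mathcal S_3$.

By Lemma 6, the computed policy achieves at least this much. Lemmas 5, 4 and 2 turn it into a policy for $\mathcal S_0$ with gain within $O(\eta)$ of the best. This proves Proposition 1, and Lemma 1 gives Theorem 2. ∎

### F. Time-Varying Supply

Lemma 2 shortens the windows by rescaling time. That argument fails when the supply varies, since a task may need a surplus just before its deadline. We instead round the deadlines of the tasks that are actually waiting.

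**Theorem 3.** *In the time-varying model, for every $\varepsilon\in(0,1)$, one can compute a deterministic online policy whose expected cost exceeds that of the best online policy by at most $\varepsilon L\mathcal E$. The number of arithmetic operations and cost evaluations is*
$$|\Omega|^2\exp\big(O(\varepsilon^{-3}\log^6(2nT\Delta))\big).$$

*Proof.* Maximize the total gain, where a slot with load $x$ gains $x-(C_{t,\omega}(x)-C_{t,\omega}(0))/L$. This function is nondecreasing and 1-Lipschitz, so service may again be made optional. A real elastic task copies its simulated version until it has no slack left, and then runs continuously.

Let $M=\lceil8/\varepsilon\rceil$, $\Lambda=\lceil\log_2(2nT\Delta)\rceil$ and $R=M\Lambda$.

*Rounding.* Round the powers down to $O(M\Lambda)$ integer values, with relative error at most $1/M$. Give each inelastic task with $s\ge2M$ the duration $s'$ and the grid of start times from Subsection B, but keep its window.

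A real task covers its rounded version as in Lemma 2. Conversely, a rounded task started at the next grid point fits inside the real interval. The loss is at most $3\mathcal E/M$. The running inelastic tasks now have only $O(M\Lambda)$ possible end times.

*Regrouping.* Reveal the potential tasks one at a time, numbered in order of arrival. After number $j$, take the largest dyadic block of numbers that ends at $j$. Regroup its waiting tasks, including the unfinished elastic ones, as follows.

1. Round the remaining times of elastic tasks down to $O(R\Lambda)$ integer values, with relative error at most $1/R$.
2. Partition the tasks into sets that agree in all their remaining parameters except the deadline.
3. Sort each set by increasing deadline. If it has $N$ tasks, cut it into *groups* of $q=\lceil N/R\rceil$, the last possibly smaller. Lower every deadline to the earliest one in its group.

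These changes only restrict the controller, so any resulting policy can be executed.

Let $V$ be the optimal expected future gain when no further regrouping takes place. After step 3, the task in position $i+q-1$ can do whatever the task in position $i$ could do before. Only the last $q-1\le N/R$ tasks lack a substitute. So a regrouping lowers $V$ by at most $2/R$ times the energy involved.

The elastic tasks of a group may be served cyclically without lowering $V$. Indeed, the numbers of its tasks that any policy activates are at most the group size in each slot, and sum to at most the total remaining time. Cyclic service supplies any such sequence online.

Each task takes part in at most $\Lambda$ regroupings. Choosing actions that are optimal for $V$ and telescoping shows that the system with regrouping loses at most $2\Lambda\mathcal E/R=2\mathcal E/M$. The total loss is at most $5\mathcal E/M\le\varepsilon\mathcal E$.

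*Counting states.* The revealed numbers always form at most $\Lambda$ maximal dyadic blocks. Each was regrouped when it was completed, and has $O(M\Lambda\cdot R\Lambda\cdot R)$ groups. A group is described by its parameters, its size and its total remaining time, which take $O(\Lambda)$ bits.

Apart from $\omega$, a state or an action therefore takes $O(M^3\Lambda^6)$ bits. Backward induction solves this system within the stated bound. ∎

## V. Discussion

For Poisson arrivals of non-preemptive tasks and a doubling convex cost, the best online policy can be approximated to any fixed accuracy in polynomial time. Each time scale keeps a small state and passes a load and a price list to the faster scales. When the supply varies, an additive approximation is still possible in quasi-polynomial time, but under ETH not in polynomial time.

The exponent in Theorem 2 grows very quickly as $\varepsilon$ decreases, so the theorem settles approximability and does not give a practical controller. It would be valuable to know whether a running time of the form $f(\varepsilon,K)$ times a fixed polynomial is possible. The logarithms of the time bounds in Theorems 1 and 3 are about $\log^2N$ and $\log^6N$, and the right power is open.

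All our policies learn the duration and deadline of a task when it arrives. Durations that stay hidden until completion, a possibility raised in [1], are not covered. Neither are elastic tasks in Theorem 2, nor consumers who may refuse the schedule.

## References

[1] I. Koutsopoulos and L. Tassiulas, "Control and optimization meet the smart power grid: Scheduling of power demands for optimal energy management," arXiv:1008.3614, 2010.

[2] F.-H. Liu, H.-H. Liu and P. W. H. Wong, "Non-preemptive scheduling in a smart grid model and its implications on machine minimization," *Algorithmica*, vol. 82, 2020.

[3] V. Chau, S. Feng and N. K. Thang, "Competitive algorithms for demand response management in smart grid," *Proc. LATIN*, 2018.

[4] K. Makarychev and M. Sviridenko, "Solving optimization problems with diseconomies of scale via decoupling," *Proc. FOCS*, 2014.

[5] S. Im, S. Li, B. Moseley and E. Torng, "A dynamic programming framework for non-preemptive scheduling problems on multiple machines," *Proc. SODA*, 2015.

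[6] R. Bredereck, T. Fluschnik and K. Heeger, "Scheduling tasks towards energy autarky: Benefits and computational costs of flexibility," arXiv:2607.03260, 2026.

[7] Y. Nakahira, A. Ferragut and A. Wierman, "Generalized exact scheduling: A minimal-variance distributed deadline scheduler," arXiv:2004.12280, 2020.

[8] Z. Yu, Y. Xu and L. Tong, "Deadline scheduling as restless bandits," arXiv:1610.00399, 2016.

[9] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," *Proc. EC*, 2021.

[10] N. Anari, R. Niazadeh, A. Saberi and A. Shameli, "Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection," *Proc. EC*, 2019.

[11] A. AmaniHamedani, A. Aouad and A. Saberi, "Adaptive approximation schemes for matching queues," *Proc. STOC*, 2025.

[12] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica*, vol. 1, 1981.

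[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, 1985.

[14] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, 1978.

[15] R. G. Phillips and P. V. Kokotović, "A singular perturbation approach to modeling and control of Markov chains," *IEEE Trans. Automat. Control*, vol. 26, 1981.

[16] J. I. Munro and M. S. Paterson, "Selection and sorting with limited storage," *Theoret. Comput. Sci.*, vol. 12, 1980.

[17] S. Aaronson, R. Impagliazzo and D. Moshkovitz, "AM with multiple Merlins," *Proc. CCC*, 2014.

[18] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[19] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[20] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016; P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *Proc. ICALP*, 2017.

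[21] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[22] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
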